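# The Price of Dimension Reduction: Memory Lower Bounds for All Randomized Second-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many queries are needed to find an $\epsilon$-stationary point of a function on $\mathbb R^n$ with Lipschitz Hessian when memory is limited. On sufficiently ill-conditioned problems, every randomized algorithm with $ns$ bits of memory, $1\le s\le n$, needs $\tilde\Omega(ns^{-2/3}\epsilon^{-3/2})$ gradients and Hessian-vector products. The oracle is exact, and nothing is assumed about the directions queried or the encoding of the memory. A method that stores $O(s)$ vectors attains the same rate in exact arithmetic. We also show that no preconditioner described by $ns$ bits reduces the worst-case cost of a positive definite linear system below $\tilde\Omega(n/s)$ matrix-vector products. Both lower bounds rest on a way of hiding one matrix inside another, so that many exact products with the outer matrix are worth only a few with the inner one.

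## 1 Introduction

This paper concerns the unconstrained problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ may be nonconvex, has an $M$-Lipschitz Hessian, and satisfies $f(0)-\inf f\le\Delta$. The goal is a point with $\|\nabla f(x)\|\le\epsilon$. Cubic regularization [20] finds one in $O(T_0)$ iterations, where
$$T_0:=\Delta\sqrt M\,\epsilon^{-3/2},$$
and this order is optimal [6].

Each such iteration handles an $n\times n$ matrix. The dimension-reduced second-order method (DRSOM) of Zhang et al. [26] keeps only two directions and reads curvature through Hessian-vector products (HVPs). It retains the $O(T_0)$ iteration bound under an assumption on the projected Hessian. A corrector step enforces that assumption, but its proved bound is $n-1$ additional directions, and the authors ask for a more efficient approach. At the other extreme, a method that stores and reuses the Hessian needs only $\tilde O(n^{1/3}T_0+n)$ gradients [1].

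The question behind dimension reduction is whether some other use of a small memory can do as well. To answer it, one must consider more than subspace methods. An algorithm could keep a random sketch, a sparse factor or any other encoding. For example, $ns$ numbers hold a $\sqrt{ns}\times\sqrt{ns}$ sketch, which carries information about far more than $s$ eigenvectors. Our lower bounds cover all such algorithms.

### 1.1 Related Work

When the gradient is also Lipschitz, $O(\epsilon^{-7/4})$ gradients suffice [16]. This rate is optimal in high dimension for deterministic [28] and randomized [27] algorithms. In moderate dimension it is better to reuse Hessians, which gives $O(\sqrt n\,T_0+n)$ gradients [11] and the bound of [1] above. Wu et al. [25] prove lower bounds for mixed gradient and Hessian budgets in logarithmic dimension. These results do not restrict memory.

Woodworth and Srebro [24] asked about memory in nonsmooth convex optimization. Marsden et al. [17] proved the first tradeoff, which was strengthened in [3, 7, 19]. Blanchard [2] used nested subspaces for feasibility problems. In those constructions a maximum or a separation oracle withholds information until the query is close to a hidden subspace. An exact HVP oracle is linear in the direction, so that mechanism is unavailable here.

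Lower bounds for matrix-vector products without memory restrictions appear in [5, 9]. We use the conditioning of Gaussian matrices employed in [5]. Guessing the memory state, and repeating an algorithm on independent inputs, are established devices [4, 8]. Our gates descend from the chain in [6], and sequentially revealed forcing terms also appear in [27]. The upper bound combines the Hessian reuse of [1, 11], truncated conjugate gradients (CG) [22], and the block Krylov representation of an inverse in [12, 21].

### 1.2 Our Contribution

- We prove that every randomized algorithm with $ns$ bits needs $\tilde\Omega(ns^{-2/3}T_0)$ queries (Theorem 13). Thus nearly linear memory forces a factor $n$, and the rate $n^{1/3}T_0$ requires nearly quadratic memory. The condition number $L/\sqrt{M\epsilon}$ required is $n^{O(\log\log n)}$. A polynomial condition number suffices if one gives up an arbitrarily small power of $n$.
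- We prove that any $ns$-bit preprocessing of a positive definite matrix leaves $\tilde\Omega(n/s)$ products per linear system in the worst case (Theorem 8).
- We show that $O(ns)$ real numbers suffice to attain both rates (Lemma 1 and Theorem 3).

The upper bounds count exact real numbers, as does the finite termination of CG. We do not claim that they can be implemented with short words. The exponents therefore match when a stored number is counted as one word. In the strict bit model, the complexity at intermediate $s$ could be larger still.

Section 2 gives the model and the algorithm. Section 3 constructs the hidden matrix and treats quadratic programming. Section 4 proves the nonconvex lower bound.

## 2 The Model and a Method with $s$ Directions

### 2.1 Notations and Assumptions

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the Euclidean or operator norm, the Frobenius norm and the trace norm. The orthogonal projection onto $V$ is $P_V$. We identify $\mathbb C^d$ with $\mathbb R^{2d}$ through $\langle u,v\rangle=\operatorname{Re}u^*v$. The letters $c,C$ denote absolute constants that may change between occurrences. In the lower bounds $n$ is large, and "with high probability" means with probability $1-o(1)$, uniformly in the other parameters.

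**Assumption 1.** The function $f$ has an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian, and $f(0)-\inf f\le\Delta$.

An ordinary query $(x,v)$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$ exactly, at cost $1$. A query may also request the full Hessian, at cost $n$.

An *$S$-bit algorithm* keeps a state in $\{0,1\}^S$ between queries. Each query is an arbitrary measurable function of the state, the iteration number and a random seed. The next state is an arbitrary measurable function of these and the answer. The seed has unlimited length and may be reread freely. The output is treated as a final query.

We use four standard facts.

**(F1)** Adaptive products with a Haar unitary $U$ and with $U^*$ determine $U$ on a subspace $V$ whose dimension is at most the number of products. Conditionally, $U|_{V^\perp}$ is a uniform isometry onto $(UV)^\perp$. Likewise, the block of a Gaussian matrix untouched by adaptive products remains Gaussian. Both statements follow by induction from rotation invariance.

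**(F2)** A function of a Haar $U\in\mathrm U(d)$ that is $1$-Lipschitz in $\|\cdot\|_F$ deviates from its mean by more than $u$ with probability at most $2e^{-cdu^2}$ [18]. For $j\ge1$, $\mathbb EU^j=0$ and $\mathbb E|\operatorname{tr}U^j|^2\le j$ [10].

**(F3)** Let $B$ have $k$ independent complex Gaussian columns with covariance $I/d$. For fixed $Y$ and $u\ge1$, with probability at least $1-e^{-u^2}$,
$$\|YB\|\le C\big(\|Y\|_F+(\sqrt k+u)\|Y\|\big)/\sqrt d.$$
For $k=1$, $\|YB\|$ is within $Cu\|Y\|/\sqrt d$ of $\|Y\|_F/\sqrt d$ with the same probability [23].

**(F4)** A square Gaussian matrix of order at most $n$ has smallest singular value at least $n^{-3}$ with probability $1-O(1/n)$ [13]. The same follows for a square corner of a Haar orthogonal matrix of order at most $n$. Up to $d/100$ independent uniform unit vectors in $\mathbb C^d$ form a matrix with smallest singular value at least $1/2$, except with probability $e^{-cd}$ [23].

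### 2.2 Overview of the Algorithm

The algorithm uses an old Hessian as a preconditioner without storing it.

**Lemma 1.** Let $B\succ0$ be accessible through products, and let $1\le s\le n$ be an integer. After $O(n)$ preliminary products, one can almost surely compute $B^{-1}b$ for every $b$ with $O(n/s)$ products. The whole computation stores $O(ns)$ real numbers.

*Proof.* Draw a Gaussian $V\in\mathbb R^{n\times s}$. Put $k=\lceil n/s\rceil$ and $W=[V,BV,\dots,B^{k-1}V]$. If the eigenvalues of $B$ have multiplicities $n_i$, then the smallest invariant subspace containing the columns of $V$ almost surely has dimension $\sum_i\min(s,n_i)$.

The matrix $W$ attains this rank for one choice of $V$. List $\min(s,n_i)$ independent eigenvectors for each eigenvalue in turn, deal them cyclically to the $s$ columns, and sum within each column. Each column receives at most $k$ eigenvectors, with distinct eigenvalues, so the Vandermonde determinant gives the claim. Hence $W$ has this rank almost surely. Its range is then invariant, and $B$ has at most $n/s$ distinct eigenvalues on the orthogonal complement.

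Store $V$ and $V^TB^jV$ for $j<2k$. These determine the block Hankel matrix $W^TBW$. Given $b$, compute $W^Tb$ with $k$ products. Solve the consistent system $W^TBWc=W^Tb$ by CG, which needs no oracle calls, and evaluate $Wc$ by Horner's rule. The residual $b-BWc$ is orthogonal to the range of $W$, so CG removes it in at most $n/s$ further steps. ∎

Set $r=\sqrt{\epsilon/(7M)}$, $\mu=Mr$, $m=\lceil s^{2/3}\rceil$ and $\delta=m\mu$.

**Algorithm 1.** Starting at $x=0$, repeat the following epoch.

1. Store the current point, and let $\bar H$ be the Hessian there. Run CG on $\bar H+\delta I$ with a Gaussian right-hand side. If it meets a direction of nonpositive curvature, move a distance $\delta/M$ along it, with a non-ascent sign, and end the epoch.
2. Prepare $B=\bar H+2\delta I$ as in Lemma 1.
3. Repeat the following $m$ times. Put $g=\nabla f(x)$, $A=\nabla^2f(x)+\mu I$ and $\varphi(d)=g^Td+\frac12d^TAd$. Run $k=\lceil\sqrt m\rceil$ steps of CG on $\varphi$ from $d_0=0$, preconditioned by $B$. Follow any direction of nonpositive curvature as an unbounded ray.
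   - If the resulting polygonal path reaches $\|d\|=r$ or $\varphi(d)=-\mu r^2/2$, stop at the first such $d$ and set $x\leftarrow x+d$.
   - Otherwise, let $\bar d$ minimize $\|g+Ad\|_{B^{-1}}$ over the affine hull of $d_0,\dots,d_{k-1}$, and return $x+\bar d-B^{-1}(g+A\bar d)$. If CG has reached a zero residual, use that iterate as $\bar d$.

### 2.3 Global Convergence Rate

Step 1 takes at most $n$ products. If it finds no such direction, its final Krylov space almost surely meets every eigenspace, so $B\succ\delta I$. During Step 3, the Lipschitz continuity of the Hessian gives $0\preceq B-A\preceq3\delta I$.

**Lemma 2.** Each pass through Step 3 either decreases $f$ by at least $Mr^3/3$ or returns an $\epsilon$-stationary point.

*Proof.* The function $\varphi$ is nonincreasing along the path. In the first case $\varphi(d)-\mu\|d\|^2/2\le-\mu r^2/2$, and the Taylor remainder is at most $Mr^3/6$.

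In the second case, the CG residuals are $B^{-1}$-orthogonal. Hence $\bar d$ is a convex combination of the iterates, with weights inversely proportional to the squared residual norms. It can be accumulated in $O(n)$ space, and $\|\bar d\|\le r$.

Let $\tilde g=B^{-1/2}g$, and let $\tilde A$ be the compression of $B^{-1/2}AB^{-1/2}$ to its $k$-th Krylov space. Then $0\prec\tilde A\preceq I$ and $\tilde g^T\tilde A^{-1}\tilde g=-2\varphi(d_k)\le\mu r^2$. With $\mathsf T_j$ the Chebyshev polynomials, put
$$p(u)=\pm\frac{\mathsf T_{2k-1}(\sqrt u)}{(2k-1)\sqrt u},\qquad p(0)=1.$$
This polynomial has degree $k-1$ and satisfies $up(u)^2\le1/m$ on $[0,1]$. Therefore $\|g+A\bar d\|_{B^{-1}}^2\le\mu r^2/m$.

It follows that $e=B^{-1}(g+A\bar d)$ has norm at most $r/m$. For $d=\bar d-e$ we have $\|d\|\le2r$ and $g+Ad=(B-A)e$. Thus
$$\|\nabla f(x+d)\|\le3\mu r+2\mu r+2Mr^2=\epsilon.\qquad∎$$

**Theorem 3.** In exact arithmetic, Algorithm 1 stores $O(ns)$ real numbers and almost surely returns an $\epsilon$-stationary point after $O(n+ns^{-2/3}T_0)$ ordinary queries, whatever the value of $L$.

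*Proof.* An epoch costs $O(n+m^{3/2}n/s)=O(n)$ queries. A completed epoch decreases $f$ by at least $mMr^3/3$, by Lemma 2 or by the decrease $\delta^3/(3M^2)$ in Step 1. ∎

## 3 Hiding a Matrix in a Hessian

Throughout the lower bounds, $\nu$ is an integer with $1\le\nu\le\log_2\log_2n+1$, and $d=\lfloor n/(20\nu)\rfloor$.

### 3.1 One Level of Encoding

Let $X$ be real symmetric of order $n'$, where $4d\le n'\le n-2d$ and $\|X\|\le1$. Fix integers $1\le K\le q'\le d/100$. Draw independently standard Gaussian matrices $G_0\in\mathbb R^{d\times(d+2K)}$ and $Z\in\mathbb R^{d\times(n'+d)}$, and a Haar orthogonal matrix $O$ of order $n'+d$. Put $G=[G_0\ \ 0]\,O$, $\bar X=X\oplus0_d$, $\gamma=n^{-18}$, and
$$\operatorname{Enc}(X)=n^{-4}\begin{bmatrix}Y&G^T\\G&0\end{bmatrix},\qquad Y=\gamma\bar X+Z^TG+G^TZ.$$

Call the encoding *regular* if $\|G\|\le n$, $\|Z\|_F\le n^2$, and the last $d$ columns of $G$ have an inverse of norm at most $n^6$. By (F4) this has probability $1-O(1/n)$.

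A regular encoding has norm at most $1$. Its trailing block of order $2d$ has an inverse of norm at most $n^C$. Eliminating that block imposes $Gv=0$, where the quadratic form of $Z^TG+G^TZ$ vanishes. The Schur complement is therefore exactly $n^{-22}X$.

The term containing $Z$ masks $X$ except near $\ker G$. We first show that vectors near this kernel are hard to find.

**Lemma 4.** Suppose an algorithm makes at most $q'$ products $Gv$ and at most $2q'$ products $G^Tw$. Let $V$ be the span of the vectors $v$. Almost surely $G$ is injective on $V$. With probability at least $1-e^{-K^2d/q'}$, no $K$ vectors in $V$ have both orthonormal images under $G$ and $K$-dimensional volume at least $n^{6K}$.

*Proof.* We first reduce to $G_0$. Write $G=G_0\pi$ with $\pi=[I\ \ 0]O$. Given $G$ and the transcript, $\pi^T\pi$ projects onto the row space of $G$ plus a uniform $2K$-dimensional subspace of $\ker G$. By (F4), on any given $K$-dimensional subspace $\pi$ shrinks lengths by a factor of at most $n^3$, with probability at least $1/2$.

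Given $O$, the algorithm is an algorithm for $G_0$ with query span $V_0=\pi V$. Up to a factor $2$, it suffices to bound the probability of the event $\mathcal B$ that $V_0$ contains $K$ vectors with orthonormal images and volume at least $n^{3K}$.

Strengthen the oracle so that each product $G_0v$ also returns $G_0^TG_0v$. At any time, $G_0^T$ is then known on a subspace $W\supseteq G_0V_0$ of dimension at most $3q'$. By (F1), new information comes in two forms:

- For a unit $v\perp V_0$, the vector $P_{W^\perp}G_0v$ has a uniform direction and squared length $\chi_a^2$, where $a=d-\dim W\ge0.97d$.
- Each newly revealed row is standard Gaussian on the complement of the updated $V_0$.

In particular, $G_0$ is almost surely injective on $V_0$. Since $\pi$ almost surely does not annihilate a given nonzero vector, $G$ is almost surely injective on $V$.

Put $J=\lfloor Kd/(20q')\rfloor\ge5K$ and $J'=J+2K$. Let $\mathbb P'$ be the law of the same process with each $\chi^2_a$ replaced by $\chi^2_{a+J'}$. The revealed rows then have the law of adaptively revealed rows of a Gaussian matrix $G'$ of size $(d+J')\times(d+2K)$. To realize this, use any unused left direction of $G'$ for each new transposed product, and draw the uniform directions separately. The revealed rows determine the Gram matrix on $V_0$.

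Under $\mathbb P'$, the event $\mathcal B$ implies that the principal $K\times K$ minors of $(G'^TG')^{-1}$ sum to at least $n^{6K}$. By Gram–Schmidt, the reciprocal of each minor is a product of independent variables $\chi^2_{J+1},\dots,\chi^2_{J+K}$. Each of these has moment of order $-J/4$ at most $1$. Markov's inequality and a union bound give
$$\mathbb P'(\mathcal B)\le n^Kn^{-5KJ/4}\le n^{-KJ}.$$

The likelihood ratio of one chi-squared variable has second moment
$$\frac{\Gamma(\frac{a+J'}2)\Gamma(\frac{a-J'}2)}{\Gamma(\frac a2)^2}\le e^{J'^2/d}$$
under $\mathbb P'$, since $J'\le0.07d$ and $(\log\Gamma)''(u)\le u^{-1}+u^{-2}$. There are at most $q'$ such variables, and $q'J'^2/d\le KJ$. By Cauchy–Schwarz, $\mathbb P(\mathcal B)\le(e/n)^{KJ/2}\le\frac12e^{-K^2d/q'}$. ∎

A *side oracle* is any additional oracle that is independent of the randomness of the encoding. It may depend on $X$.

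**Lemma 5 (Simulation).** For every algorithm $\mathcal A$ making at most $q'$ products with $\operatorname{Enc}(X)$, there is an algorithm $\mathcal A'$ making at most $K$ products with $X$ with the following property. For every $X$, every side oracle given to both, and every set $E$ of outputs,
$$\mathbb P(\mathcal A\text{ outputs in }E,\text{ encoding regular})\le2\,\mathbb P(\mathcal A'\text{ outputs in }E)+e^{-K^2d/q'}.$$

*Proof.* The simulator draws $G$ itself, so it only has to answer products $Yv_i$. We may assume that the $v_i$ are linearly independent. Let $V_i$ be the span of the first $i$ of them. Gram–Schmidt in the norm $\|G\cdot\|$ gives a nested basis $u_1,\dots,u_i$ of $V_i$ with orthonormal images $e_j=Gu_j$.

Start with $\mathcal S_0=\{0\}$. Obtain $\mathcal S_i$ from $\mathcal S_{i-1}$ by adjoining $u_i$ if $\operatorname{dist}(u_i,\mathcal S_{i-1})>n^6$. In that case the simulator queries $\bar Xu_i$. It aborts if the dimension reaches $K$ or if Gram–Schmidt fails. In the true run this has probability at most $e^{-K^2d/q'}$, by Lemma 4 applied with $X$ and $Z$ fixed.

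Put $D_i=P_{\mathcal S_i^\perp}\bar XP_{\mathcal S_i^\perp}$. The simulator knows $X_i=\bar X-D_i$. It draws the $i$-th answer from the conditional law, given the earlier answers, that would hold if $\bar X$ were $X_i$.

To compare this law with the true one, define
$$Z_i=\sum_{j\le i}e_j(D_iu_j)^T-\frac12\sum_{j,l\le i}(u_j^TD_iu_l)\,e_je_l^TG.$$
Direct multiplication gives $(Z_i^TG+G^TZ_i)u_j=D_iu_j$ for $j\le i$. Thus $(\bar X,Z)$ and $(X_i,Z+\gamma Z_i)$ give the same first $i$ answers. In particular, the simulator's conditional law is well defined. Since $\operatorname{dist}(u_j,\mathcal S_i)\le n^6$, we have $\|Z_i\|_F\le n^{14}$ when $\|G\|\le n$.

For fixed $G$ and $X$, the first $i$ answers are equivalent to the projection of $Z$ onto the orthogonal complement of $\{Z:(Z^TG+G^TZ)V_i=0\}$. The increments $\xi_i$ of these projections are conditionally standard Gaussian. Under $X_i$, the same answer corresponds to $\xi_i$ shifted by a vector of norm at most $\gamma\|Z_i\|_F\le n^{-4}$.

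On a regular encoding, $\|\xi_i\|\le n^2$. The ratio of the true conditional density to the simulated one is therefore at most $\exp(n^{-2}+n^{-8}/2)$. The product of at most $n$ such ratios is below $2$. ∎

### 3.2 Iterating the Encoding

Fix a sufficiently small absolute constant $\eta\le10^{-24}$. For $\Phi\in\mathrm U(d)$ and complex subspaces $V,V'$, let $k_\Phi(V,V')$ be the number of singular values of $P_V\Phi P_{V'}$ that are at least $1-32\eta$. It counts the approximate input-output pairs of $\Phi$ contained in $(V',V)$. Enlarging either subspace by one dimension raises it by $0$ or $1$.

If $[g_1,\dots,g_N]$ has smallest singular value at least $1/2$, then
$$\operatorname{dist}(\Phi g_i,V)\le2\sqrt\eta\ \text{ for all }i\quad\Longrightarrow\quad k_\Phi(V,\operatorname{span}\{g_i\})\ge N/2.\tag{1}$$
Indeed, the hypothesis gives $\|P_{V^\perp}\Phi P_{\operatorname{span}\{g_i\}}\|_F^2\le16\eta N$.

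**Lemma 6.** Suppose an algorithm makes $k$ products with a Haar $\Phi$ or with $\Phi^*$, and outputs $V,V'$ of dimension at most $d/100$. Then $\mathbb P(k_\Phi(V,V')\ge k+N)\le\eta^{Nd/2}$.

*Proof.* We may assume $k+N\le d/100$. On the event in question, $V'$ contains an orthonormal $N$-frame, orthogonal to the known domain of $\Phi$, whose images are within $8\sqrt\eta$ of $V$. The orthonormal frames in that part of $V'$ have a columnwise $\sqrt\eta$-net of size $(C/\eta)^{Nd/100}$.

By (F1), the images of a fixed frame are successively uniform on spheres of complex dimension at least $0.99d$. Such a vector is within $9\sqrt\eta$ of $V$ with probability at most $2^d(81\eta)^{0.98d}$, by the beta law of its squared distance to a subspace. A union bound completes the proof for small $\eta$. ∎

For $1\le\sigma\le q\le d/100$ with $q$ an integer, put
$$q_j=\big\lceil\sigma(q/\sigma)^{2^{-j}}\big\rceil,\qquad0\le j\le\nu.$$

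**Proposition 7.** Let $\Phi\in\mathrm U(d)$ be Haar. There is a random real linear map $\mathcal C$, acting on $p=(y,y',\omega)\in\mathbb C^d\times\mathbb C^d\times\mathbb R^{2d\nu}$, with the following properties.

(a) With high probability, $\|\mathcal C\|\le n^{C\nu}$ and there is a linear map $\Omega$ with $\|\Omega\|\le n^{-10}$ such that, for all $p$,
$$\mathcal C(y,\Phi y,\Omega y)=0,\qquad\|p-(y,\Phi y,\Omega y)\|\le n^{-10}\|\mathcal Cp\|.$$

(b) Suppose an algorithm receives $\sigma d/10$ bits of arbitrary advice and makes at most $q$ products with $\mathcal C$ or $\mathcal C^T$. It may use a side oracle whose answers in any run can be reconstructed from the questions and one string from a fixed set of size $W$. If it outputs $V,V'$ of dimension at most $d/100$, then
$$\mathbb P\big(k_\Phi(V,V')\ge2q_\nu+N\big)\le e^{\sigma d}\,W\,\eta^{Nd/2}+o(1).$$

*Proof.* Start from $X=\begin{bmatrix}0&\Phi^*\\\Phi&0\end{bmatrix}$, viewed as a real matrix of order $4d$. Apply $\operatorname{Enc}$ independently $\nu$ times, with $(q',K)=(q_{j-1},q_j)$ at the $j$-th level from the outside. Call the result $\mathbf X$.

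If all levels are regular, the trailing block of $\mathbf X$ of order $2d\nu$ has an inverse of norm at most $n^{C\nu}$, by induction on the block inverse formula. Its Schur complement is $n^{-22\nu}X$. Set
$$\mathcal Cp=n^{C_2\nu}\big(\mathbf X(y,0,n^{C_1\nu}\omega)-n^{-22\nu}(0,y',0)\big).$$
Block elimination gives (a) when $C_1$ and then $C_2$ are large enough.

For (b), fix the advice string and apply Lemma 5 at each level. Since $q_j^2/q_{j-1}\ge\sigma/2$, each additive error is at most $e^{-\sigma d/2}$. The final algorithm makes at most $2q_\nu$ products with $\Phi$ or $\Phi^*$. Only at this point do we take a union bound over the $W$ strings and apply Lemma 6. The probability of the event, with all levels regular, is at most
$$2^\nu\big(W\eta^{Nd/2}+e^{-\sigma d/2}\big).$$
Summing over the advice strings proves (b). ∎

### 3.3 Strictly Convex Quadratic Programming

**Theorem 8.** Let $1\le s\le n$. Suppose a randomized scheme maps every $A\succ0$ of order $n$ and condition number at most $n^{C\nu}$ to a string of $ns$ bits. Suppose that, given this string and any unit vector $b$, it finds $x$ with $\|Ax-b\|\le\sqrt\eta$ with probability at least $2/3$, using $k$ products with $A$. Then
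$$k+1\ge c\,\nu^{-2}(n/s)^{1-2^{-\nu}}.$$

*Proof.* Take $q=\lfloor d/100\rfloor$ and $\sigma=10ns/d$. The claim is trivial if $\sigma>q$. Let $A=\mathcal C^T\mathcal C+I/2$, padded by an identity block, and let $b=(g,0,0)$ with $g$ a uniform unit vector.

A successful output $p$ has $\|p\|,\|\mathcal Cp\|\le3$. Testing its residual against $(v,\Phi v,\Omega v)$ and using Proposition 7(a) gives $\|y'-\Phi g\|\le2\sqrt\eta$.

Put $N=8q_\nu$ and run the scheme on $2N$ independent right-hand sides. With probability at least $1/3-o(1)$, at least $N$ runs succeed. By (F4) and (1), the spans of the outputs $y'$ and of the inputs $g$ then satisfy $k_\Phi\ge4q_\nu$. If $4N(k+1)\le q$, this contradicts Proposition 7(b). Hence $k+1>q/(32q_\nu)$. ∎

For $\nu=\lceil\log_2\log_2n\rceil$, this is within a factor $O((\log\log n)^2)$ of Lemma 1.

## 4 The Nonconvex Lower Bound

The hard function forces $T\approx T_0$ stages to be completed in order. The stages form epochs of length $m=t^2$, where $t^3\approx s$ for the largest $\nu$. Across an epoch, the Hessian has room to acquire a new component of norm about $t^2$. That component makes each stage require about $t$ applications of a hidden matrix $\Phi$. Proposition 7 allows only about $s$ applications in $n$ queries, so an epoch costs about $n$.

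### 4.1 Parameters and Linear Responses

Let $\ell=\lceil\log T_0\rceil$, and assume $T_0\ge n\ge\ell^C$. Set
$$q=\lfloor d/\ell^9\rfloor,\qquad\sigma=\min\{q,\ 10ns/d+\ell^{24}\},\qquad N=8q_\nu.$$
Let $t$ be the least power of two with $t^3\ge N$, so that $t\ge\ell^8$ and $t^3\le64q$. Put
$$m=t^2,\qquad m'=m\ell^7,\qquad w=\lceil t/\ell^6\rceil,\qquad\rho=1-1/t.$$

For unitary $U$, the Poisson kernel identity gives
$$\Pi(U):=\big(I+t(t-1)(I-U)^*(I-U)\big)^{-1}=\frac1{2t-1}\sum_{j\in\mathbb Z}\rho^{|j|}U^j.\tag{2}$$
For a complex Gaussian $b$ with covariance $I/d$, define the *source* and its *response* by
$$\beta=w^{-1/2}\sum_{j=0}^{w-1}U^jb,\qquad y^\star=\Pi(U)\beta.$$

**Lemma 9.** For Haar $U$, with probability $1-O(e^{-3\ell})$ we have $\|\beta\|\le2$ and $c\ell^{-3}\le\|y^\star\|\le C\ell^{-3}$. For $m'$ independent vectors $b_i$, with the same probability, the matrices with columns $\beta_i$ and $y_i^\star$ have norms at most $C$ and $C\ell^{-3}$.

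*Proof.* Write $\beta=Y_1b$ and $y^\star=Y_2b$, where $Y_1,Y_2$ are Laurent series in $U$ of norm at most $\sqrt w$. The coefficients of $Y_2$ are within constant factors of $\sqrt w\rho^{|j|}/t$. By (F2), $\mathbb E\|Y_1\|_F^2=d$ and $\mathbb E\|Y_2\|_F^2=\Theta(dw/t)$.

Both Frobenius norms are $Ct^{3/2}$-Lipschitz in $U$, so they are within $1$ of their means with the stated probability. Now apply (F3), using $wm'\le Cd\ell^{-8}$. ∎

The next lemma shows that finding many responses requires many input-output pairs of $\Phi$.

**Lemma 10.** Fix $\Phi$, let $R$ be Haar, and put $U=R\Phi$. Let $b_1,\dots,b_{m'}$ be independent of each other and of $R$. An algorithm that knows $\Phi$ and the $b_i$ makes at most $d/2$ products with $R$ or $R^*$, enough to determine all the $\beta_i$. Let $V$ be the known domain of $R$. The algorithm outputs at most $d$ unit vectors.

For any fixed constant $C_0$, the following holds with high probability. If $k_\Phi(V,RV)\le C_0t^3\ell$, then only $O(m'/\ell)$ indices $i$ have an output $z$ with $\langle z,y_i^\star\rangle\ge\|y_i^\star\|/2$.

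*Proof.* Let $\mathcal F$ be the information held by the algorithm, and put $\hat U=RP_V\Phi$. By (F1), the conditional law of $U-\hat U$ is invariant under multiplication by a complex phase. Hence $\mathbb E[U^j\mid\mathcal F]=\hat U^j$ for $j\ge1$, and
$$\hat\Pi:=\mathbb E[\Pi(U)\mid\mathcal F]=\frac1{2t-1}\Big(I+\sum_{j\ge1}\rho^j(\hat U^j+\hat U^{*j})\Big)\succeq0.$$
By (F2) and Jensen's inequality, $\mathbb E|\operatorname{tr}\hat U^j|\le\sqrt j$. Thus $\sum_j\rho^j|\operatorname{tr}\hat U^j|\le t^2$ with high probability.

Write $k=k_\Phi(V,RV)$. We have $\hat U^j=(RP_V\Phi P_{RV})^{j-1}\hat U$. The matrix in parentheses is the sum of a matrix of rank $k$ and one of norm at most $1-32\eta$. For a suitable $j_0=O(\ell)$, its $j_0$-th power is therefore within $n^{-4}$ of a matrix of rank at most $kj_0$.

Splitting the series at $j_0$ gives a Hermitian decomposition $\hat\Pi=\Pi_0+\Pi_1$ with
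$$\|\Pi_0\|\le C\ell/t,\qquad\operatorname{rank}\Pi_1\le Ck\ell,\qquad|\operatorname{tr}\Pi_1|\le Ct.$$
Since $\hat\Pi\succeq0$, every eigenvalue of $\Pi_1$ is at least $-\|\Pi_0\|$. Consequently
$$\|\Pi_1\|_{\rm tr}\le Ct+Ck\ell^2/t\le Cm\ell^3.$$
Lemma 9 now yields
$$\sum_i\langle\hat\Pi\beta_i,y_i^\star\rangle\le Cm'\ell/t+C\ell^{-3}\|\Pi_1\|_{\rm tr}\le Cm.\tag{3}$$

By (2), $\Pi$ is $Ct$-Lipschitz. Apply (F2) to the unknown part of $R$. For each $\mathcal F$-measurable $z$, except with probability $n^{-3}$,
$$|\langle z,y_i^\star-\hat\Pi\beta_i\rangle|\le Ct\sqrt{\ell/d}\,\|z\|\|\beta_i\|\le\ell^{-8}\|z\|\|\beta_i\|.$$
Taking $z=\hat\Pi\beta_i$ and using (3) gives $\sum_i\|\hat\Pi\beta_i\|^2\le Cm$. Taking $z$ among the outputs shows that each index in the statement has $\|\hat\Pi\beta_i\|\ge c\ell^{-3}$. There are at most $Cm\ell^6=Cm'/\ell$ such indices. ∎

### 4.2 The Hard Function

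Let $T=2^h$ with $2m\le T\le T_0$. The stages $1,\dots,T$ are the leaves of a complete binary tree. The epochs are its subtrees with $m$ leaves. For $\tau<T$, *node $\tau$* is the lowest common ancestor of leaves $\tau$ and $\tau+1$, and $j(\tau)$ is its height.

**Random data.** Draw independently:

- two copies $(\Phi,\mathcal C)$ and $(\bar\Phi,\bar{\mathcal C})$ of the construction in Proposition 7;
- a Haar $R_e\in\mathrm U(d)$ for each epoch $e$;
- a Gaussian $b_\tau$ and a uniform unit vector $\bar\beta_\tau\in\mathbb C^d$ for each leaf;
- a uniform unit vector $a_\tau\in\mathbb R^{100\ell}$ for each node.

Leaf $\tau$ in epoch $e$ has the source $\beta_\tau$ and response $y_\tau^\star$ defined by $U=R_e\Phi$ and $b_\tau$. Let $\tilde\beta_\tau$ be the point nearest to $\beta_\tau$ in a fixed $1/n$-net of the ball of radius $2$. To define the *key* $c_\tau$, compute the response with (2) truncated at $|j|\le10t\ell$, normalize it, and round it to a fixed $1/n$-net of the sphere. The pair $(\tilde\beta_\tau,c_\tau)$ takes $O(d\ell)$ bits and can be computed with $O(t\ell)$ products with $R_e$ and $R_e^*$.

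Sources and keys of completed stages leak information about $\Phi$. We limit access to them with a second key, which we call a *toll*. The toll $\bar c_\tau$ is the point nearest to $\bar\Phi\bar\beta_\tau$ in a fixed maximal $\sqrt\eta/2$-separated subset of the sphere.

Call the data *good* if Proposition 7(a) holds for both copies, the first statement of Lemma 9 holds at every leaf, and any $N$ of the $\bar\beta_\tau$ have smallest singular value at least $1/2$. The data are good with high probability, by union bounds and $N\ell=o(d)$.

**Building blocks.** Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\operatorname{ramp}_{a,b}(u)=\int_{-\infty}^u\psi(v-a+1)\psi(b+1-v)\,dv,$$
$$\operatorname{gate}_c(y)=\psi\Big(\langle c,y\rangle-(1-\eta)\sqrt{1+\|y\|^2}\Big).$$
The ramp vanishes below $a-1$ and has slope $1$ on $[a,b]$. We say that $y$ *touches* $c$ if $\langle c,y\rangle>(1-\eta)\|y\|$. If it does not, the gate and all its derivatives vanish at $y$.

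The variables are $p=(y,y',\omega)$, $\bar p=(\bar y,\bar y',\bar\omega)$, and $z_1,\dots,z_h\in\mathbb R^{100\ell}$. They use at most $n$ real coordinates, and the function ignores the others. Put
$$\zeta_\tau=2\langle a_\tau,z_{j(\tau)}\rangle-\sqrt{1+\|z_{j(\tau)}\|^2}.$$

**The recursion.** Let $\alpha=\ell^4$ and $\bar\alpha=\ell^9$. At leaf $\tau$, define
$$\begin{aligned}F={}&\bar\alpha\operatorname{ramp}_{-20\bar\alpha,20\bar\alpha}(\langle\bar\beta_\tau,\bar y\rangle)\\&+\operatorname{gate}_{\bar c_\tau}(\bar y')\Big[\alpha\operatorname{ramp}_{-20\alpha,20\alpha}(\langle\tilde\beta_\tau,y\rangle)+2\operatorname{gate}_{c_\tau}(y)\operatorname{ramp}_{-4,1}(\zeta_\tau)\Big],\end{aligned}$$
omitting the last term when $\tau=T$.

Let $r_j=2^j\ell^9$, $H_0=50\bar\alpha^2$ and $H_j=2H_{j-1}+9r_j$. At node $\tau$ of height $j$, put $\lambda_\tau=\psi(\zeta_\tau/r_j-1)$ and
$$F=(1-\lambda_\tau)F_{\rm left}+\lambda_\tau(H_{j-1}+F_{\rm right})+3\operatorname{ramp}_{1,2r_j}(\zeta_\tau).$$
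By induction, $0\le F\le H_j\le C2^j\ell^{18}$, and $F$ is nondecreasing in every $\zeta_\tau$.

Fix a smooth $\chi$ that equals $1$ on $[0,1]$, such that $u\chi(u)$ is nondecreasing and is constant for $u\ge2$. At the root of epoch $e$, put
$$E=\tfrac12t(t-1)\,\chi(\|p\|^2/m^2)\,\|y-R_ey'\|^2.$$
At higher nodes, put $E=(1-\lambda_\tau)E_{\rm left}+\lambda_\tau E_{\rm right}$. With $E$ and $F$ taken at the root of the tree, define
$$f=\tfrac12\|\mathcal Cp\|^2+\tfrac12\|\bar{\mathcal C}\bar p\|^2+\tfrac14\|p\|^2+\tfrac14\|\bar p\|^2+\sum_{j=1}^h\sqrt{1+\|z_j\|^2}+E-F.$$

**Lemma 11.** For good data, $f(0)-\inf f\le T\ell^C$, $\|\nabla^2f\|\le n^{C\nu}$ and $\|\nabla^3f\|\le\ell^C$. Every point with $\|\nabla f\|\le1/2$ has $\zeta_{T-1}>0$.

*Proof.* The gap is at most $H_h$, because all terms other than $-F$ are minimized at $0$.

*Smoothness.* Where $\lambda_\tau$ is nonconstant we have $\|z_j\|\ge r_j$, so its $k$-th derivative is $O(r_j^{-k})$ for $k\le3$. Let $D_k(j)$ bound the $k$-th derivative of $F$ at height $j$. The recursion is a convex combination, so
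$$D_k(j)\le D_k(j-1)+\frac C{r_j}\Big(H_j+\sum_{1\le i<k}D_i(j-1)\Big)+C.$$
Hence $D_k(h)\le\ell^C$. At the root of an epoch, the $k$-th derivative of $E$ is $O(m^{3-k})$ for $0\le k\le3$, by scaling. Each higher node multiplies the implied constant by at most $1+Cm/r_j$, and these factors have a bounded product. This proves the derivative bounds.

Now suppose that $\|\nabla f\|\le1/2$.

*The variables $p$ and $\bar p$ are bounded.* We have $\|\nabla_pF\|\le3\alpha$ and $\langle p,\nabla_pE\rangle\ge0$. Testing the gradient against $p$ gives $\|p\|,\|\mathcal Cp\|\le7\alpha$. Similarly, $\|\bar p\|,\|\bar{\mathcal C}\bar p\|\le7\bar\alpha$. Thus $\chi=1$ nearby, both source ramps have slope $1$, and $|\partial E/\partial\zeta_\tau|\le C\alpha^2/\ell^9\le1$.

*One leaf is active.* Descend from the root. Suppose node $\tau$, of height $j$, has weight $1$ near the point. Then $E-F$ depends locally on $z_j$ only through $\zeta_\tau$. Along $a_\tau$, the derivative of $\zeta_\tau$ is at least $1$, and that of $\sqrt{1+\|z_j\|^2}$ is at most $1$.

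If $1\le\zeta_\tau\le2r_j$, then $\partial(F-E)/\partial\zeta_\tau\ge2$. The derivative of $f$ along $a_\tau$ is then at most $-1$, a contradiction. So $\lambda_\tau$ is locally $0$ or $1$, and we pass to a child. We end at a leaf $\tau$ of weight $1$.

*Its gates are open.* Test the gradient against $(v,\bar\Phi v,\bar\Omega v)$, which eliminates $\bar{\mathcal C}$. Proposition 7(a) gives $\bar y'=\bar\alpha\bar\Phi\bar\beta_\tau+O(\alpha^2)$. Since $\langle\bar c_\tau,\bar\Phi\bar\beta_\tau\rangle\ge1-\eta/8$, the toll gate equals $1$.

Testing against $(v,\Phi v,\Omega v)$ now gives $\Pi(R_e\Phi)^{-1}y=\alpha\beta_\tau+O(1)$, so $y=\alpha y_\tau^\star+O(1)$. Since $\alpha\|y_\tau^\star\|\ge c\ell$, the key gate also equals $1$.

*It is the last leaf.* Suppose $\tau<T$. Leaf $\tau$ lies to the left of node $\tau$, so $\zeta_\tau<1$. If $\zeta_\tau\ge-4$, the open gates give $\partial F/\partial\zeta_\tau\ge2$, which is again a contradiction.

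If $\zeta_\tau<-4$, then $z=z_{j(\tau)}$ has norm greater than $1$, and
$$\langle z,\nabla\zeta_\tau\rangle=\zeta_\tau+(1+\|z\|^2)^{-1/2}<0.$$
The radial derivative of $f$ in $z$ is then at least $\|z\|/\sqrt{1+\|z\|^2}>1/2$, which is impossible. Hence $\tau=T$, and this requires $\zeta_{T-1}>0$. ∎

### 4.3 Global Complexity

Obtain $f^\tau$ from $f$ by setting to zero, for every $\tau'\ge\tau$, the weight $\lambda_{\tau'}$, the ramp at node $\tau'$, and the key gate of leaf $\tau'$. This function does not involve $a_{\tau'}$ or $c_{\tau'}$ for $\tau'\ge\tau$, the sources after $\tau$, or the matrices of later epochs.

The *ideal run* of an algorithm keeps a current stage $\tau$, initially $1$. On each query, it increases $\tau$ for as long as $\tau<T$ and $y$ touches $c_\tau$. It then answers using $f^\tau$ and charges the cost to stage $\tau$. Put
$$\bar q=\lfloor q/(10m')\rfloor,\qquad Q=T\bar q/10.$$
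Let $\mathcal E_\tau$ be the event that the ideal run reaches stage $\tau$ with total cost at most $Q$, and with cost at most $m\bar q$ so far in the epoch of $\tau$.

**Lemma 12.** For every $ns$-bit algorithm, uniformly in $\tau<T$,
$$\mathbb P(\mathcal E_\tau,\text{ and stage }\tau\text{ is completed at cost below }\bar q)=o(1).$$

*Proof.* Let $e$ be the epoch of $\tau$. Consider the following experiment. Start from the memory state and iteration number at which the ideal run enters epoch $e$. Continue to stage $\tau$, stopping if $\mathcal E_\tau$ fails. Then run stage $\tau$ from that same state $m'$ times, with independent copies of $b_\tau$. In each repetition, answer using $f^\tau$ as long as the cost stays below $\bar q$, and never reveal the key.

The probability in the statement equals the expected fraction of repetitions in which some query touches the corresponding key. The experiment makes at most $2m'\bar q\le q/4$ queries. None of those answered is a full Hessian query, since $m\bar q<n$. Each needs at most four products with each of $\mathcal C$, $\bar{\mathcal C}$ and $R_e$, counting transposes.

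Let $V_0$ be the domain on which $R_e$ is known from these products. We claim that, with high probability,
$$k_\Phi(V_0,R_eV_0)\le Ct^3\ell.\tag{4}$$
If $\sigma=q$, this follows from $\dim V_0\le q\le t^3$. Otherwise, the initial state and iteration number fit in $\sigma d/10$ bits of advice, and we use Proposition 7(b) twice.

*Few tolls are touched.* Make all data public except $\bar\Phi$, $\bar{\mathcal C}$ and the tolls. A side oracle reports each newly touched toll and its index, and we stop after $N$ reports. This suffices to carry out the experiment up to that point.

If $\bar y'$ touches $\bar c_\tau$, then $\bar y'/\|\bar y'\|$ is within $2\sqrt\eta$ of both $\bar c_\tau$ and $\bar\Phi\bar\beta_\tau$. By volume, at most $81^d$ points of the separated set are this close. Recording the time, index and choice for each report therefore gives $W\le100^{Nd}$.

For good data, $N$ reports yield subspaces with $k_{\bar\Phi}\ge N/2=2q_\nu+N/4$, by (1). This has probability at most
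$$e^{\sigma d}\,100^{Nd}\,\eta^{Nd/8}+o(1)=o(1).$$

*Few pairs of $\Phi$ are found.* Now make all data public except $\Phi$, $\mathcal C$, and the sources and keys. The source and key of a leaf affect an answer only if its toll is touched. With high probability, the experiment can therefore be carried out with a side oracle that supplies these rounded vectors for at most $N$ earlier leaves, the $m$ leaves of epoch $e$, and the $m'$ repetitions. Thus
$$\log W\le Cd\ell(N+m+m')\le Cdt^3\ell.$$
Proposition 7(b) gives (4).

*Few keys are touched.* Finally, regard everything except $R_e$ and the vectors derived from it as known. The state at entry to epoch $e$ is independent of $R_e$ and of the $b$'s used in that epoch. Computing the sources and keys needed in the experiment takes
$$O(mt\ell+m'w)=O(t^3\ell)$$
additional products with $R_e$ and $R_e^*$. These increase the count in (4) by $O(t^3\ell)$.

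Apply Lemma 10 to the normalized $y$-components of all queries. With high probability, only a fraction $O(1/\ell)$ of the repetitions touch their keys. ∎

**Theorem 13.** There is an absolute constant $C$ with the following property. Let $1\le s\le n$, let $1\le\nu\le\log_2\log_2n+1$ be an integer, and put $\ell=\lceil\log T_0\rceil$. Suppose that
$$T_0\ge n\ge\max\{C,\ell^C\},\qquad L\ge n^{C\nu}\sqrt{M\epsilon}.$$
For every randomized $ns$-bit algorithm, there is a function satisfying Assumption 1 on which, with probability at least $9/10$, the algorithm incurs cost at least
$$\frac1{\ell^C}\Big(\frac sn\Big)^{2^{-\nu}}\frac n{s^{2/3}}\cdot\frac{\Delta\sqrt M}{\epsilon^{3/2}}$$
before it queries an $\epsilon$-stationary point. For $\nu=\lceil\log_2\log_2n\rceil$, the factor $(s/n)^{2^{-\nu}}$ is at least $1/2$.

*Proof.* First consider the unscaled function $f$. In the ideal run, a query issued while the current stage is at most $\tau$ is determined without $a_\tau$. The probability that such a query has $\zeta_\tau>0$ is at most $e^{-12\ell}$, by the spherical cap bound. With high probability, this happens for no $\tau$ and none of the first $Q+1$ queries.

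On this event, each ideal answer agrees with the answer of $f$, so the real and ideal runs coincide. By Lemma 11, for good data, finding a point with $\|\nabla f\|\le1/2$ at cost at most $Q$ then requires reaching stage $T$ at that cost.

Suppose stage $T$ is reached at cost at most $Q$. At most $T/10$ stages cost $\bar q$ or more. At most $T/10$ stages belong to epochs that cost more than $m\bar q$. So the event in Lemma 12 occurs for at least $T/2$ indices. By Markov's inequality, this has probability $o(1)$. Averaging gives a choice of good data for which the algorithm fails with probability at least $9/10$.

It remains to rescale. Let $\ell^{C_0}$ be the logarithmic bound in Lemma 11. Put $r=\sqrt{2\epsilon\ell^{C_0}/M}$ and $\tilde f(x)=2\epsilon r\,f(x/r)$. Choose $T$ as the largest power of two below $T_0\ell^{-2C_0}$. Then $T\ge2m$, because $m\le n^{2/3}$ and $T_0\ge n\ge\ell^C$.

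The function $\tilde f$ satisfies Assumption 1, and its $\epsilon$-stationary points correspond to $\|\nabla f\|\le1/2$. Finally,
$$Q\ge\ell^{-C}\,T_0\,n/t^2,\qquad t^3\le\ell^C\,s\,(n/s)^{2^{-\nu}},$$
which gives the stated bound. ∎

## 5 Conclusion

On ill-conditioned problems, no choice of directions, corrector, sketch or preconditioner that fits in $ns$ bits brings the worst-case cost below $\tilde\Omega(ns^{-2/3})$ queries per iteration of a full second-order method. In particular, a DRSOM corrector with nearly linear memory cannot avoid a factor of nearly $n$ in the total cost. Algorithm 1 attains the same dependence on $n$ and $s$ in exact arithmetic.

Two questions remain. The first is whether Lemma 1 has a version with short words, or whether finite precision forces a larger cost. The second is the tradeoff for unrestricted randomized algorithms when the condition number is only a small power of $n$.
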